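# On the Cost of Reaching the Limit of Nested Decentralized Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $t$ gradient steps per iteration, the nested method NEAR-DGD approaches its limit point $t$ times faster than with one. We ask whether this gain compounds with the gain from momentum, as it does on quadratics. For smooth strongly convex functions with condition number $\kappa\ge t$, we show that computing the limit deterministically takes $\Theta(\sqrt{\kappa/t}\,\log\frac1\epsilon)$ consensus phases and $\Theta(\min\{t\sqrt\kappa,\kappa\}\log\frac1\epsilon)$ gradient evaluations per agent. Both bounds are attained simultaneously, with no dependence on the spectral gap, whenever the matrix of a consensus phase is positive semidefinite. At equal work per iteration, a deterministic method therefore obtains only the larger of the two gains. Randomization changes the answer: for $t\le\sqrt\kappa$ we give a randomized method that obtains both.

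**Index Terms.** Distributed Optimization, Communication, Acceleration, Lower Bounds.

## I. Introduction

Consider $n\ge2$ agents that cooperate over a connected network to solve
$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x).\tag{I.1}$$
The function $f_i$ is private to agent $i$, is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

Each agent keeps a copy of the variable. From now on $x\in\mathbb R^{np}$ stacks the copies, and $f(x)$ is the sum of the local functions at their own copies. The consensus matrix $\mathbf W$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple and the others lie in $(-1,1)$. With the operators $\mathcal W[x]=(\mathbf W\otimes I_p)x$ and $\mathcal T[x]=x-\alpha\nabla f(x)$, the NEAR-DGD$^{t_c,t_g}$ method [1], [2] is
$$x_{k+1}=\mathcal W^{t_c}[\mathcal T^{t_g}[x_k]].\tag{I.2}$$
We abbreviate $t=t_g$, take $\alpha=1/L$, and call one application of $\mathcal W^{t_c}$ a *consensus phase*.

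Berahas, Bollapragada and Wei [1] show that a larger $t$ gives faster convergence to a neighborhood of the solution, at the price of a larger bound on its size. They leave accelerated variants to future work. The map (I.2) contracts by the factor $(1-1/\kappa)^t$, so the iterates converge to a point $x_\circ$, and any method that computes $x_\circ$ inherits the neighborhood of [1]. We ask: *what is the least amount of communication and computation needed to compute $x_\circ$?* In particular, can the $\kappa/t$ iterations of (I.2) be reduced to $\sqrt{\kappa/t}$?

Four lines of research bear on this question:

1. **limits of local methods** [3]–[6]. These works study the contraction and the bias of $x_\circ$. On quadratics with exact averaging, (I.2) is gradient descent on a surrogate with condition number $O(\kappa/t)$, so momentum gives $\sqrt{\kappa/t}$.
2. **momentum on the outer iteration** [7], [8]. For $t\ge2$ and general functions, $\mathcal T^t$ need not be a gradient map [7]. Acceleration is analyzed in [7] under the assumption that it is one, and in [8] for identical objectives.
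3. **splitting and communication skipping** [9]–[11]. Applied to the operator $I-\mathcal T^t$ under exact averaging, these techniques give $\sqrt{\kappa/t}$ communications. They still use about $\kappa$ gradient evaluations, as (I.2) does.
4. **lower bounds** [12]–[14]. These concern the minimizer of (I.1), which in general is not $x_\circ$.

We determine the deterministic complexity of $x_\circ$ in both resources, and show that randomized methods can do strictly better (Table I). Our methods do not apply momentum to (I.2). They solve for the whole periodic orbit through $x_\circ$, and can give each step of that orbit its own momentum. The main lower bound holds on every network, even when communication is free.

Several ingredients come from elsewhere. Product-space formulations of periodic orbits are classical for cyclic projections [15], whose orbits have no variational characterization [16]. Algorithms 1 and 2 combine Peaceman–Rachford splitting [9], [10] with the wave variables of passive control [17]. They are related to accelerated splitting with a skew-symmetric term [18] and to gradient sliding [19]. Algorithm 3 adapts the primal-dual schemes of [20], [21]. The lower bounds use the chains of [12], [13], the adaptive assignment of [14], and the fact that many projections can rotate a vector with little loss [22].

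Section II states the methods and Section III analyzes them. Section IV proves the lower bounds, and Section V discusses what remains open.

**TABLE I.** Work needed to compute $x_\circ$, omitting the factor $\log\frac1\epsilon$.

| Method | Consensus phases | Gradients per agent | Reference |
|---|---|---|---|
| NEAR-DGD | $\kappa/t$ | $\kappa$ | [1], [3], [4] |
| Outer momentum, quadratics only | $\sqrt{\kappa/t}$ | $\sqrt{t\kappa}$ | [5], [7] |
| Algorithms 1 and 2 | $\sqrt{\kappa/t}$ | $\min\{t\sqrt\kappa,\kappa\}$ | **Theorem III.5** |
| Deterministic lower bounds | $\sqrt{\kappa/t}$ | $\min\{t\sqrt\kappa,\kappa\}$ | **Theorems IV.4, IV.5** |
| Algorithm 3, randomized, $t\le\sqrt\kappa$ | $\sqrt{\kappa/t}$ | $\sqrt{t\kappa}$ | **Theorem III.6** |

## II. Nested Methods with Momentum at Every Step

Define
$$\rho=1-1/\kappa,\qquad \sigma=\rho^t,\qquad \delta=1-\sigma .$$
We split (I.2) into a consensus stage $0$ and gradient stages $1,\dots,t$, with indices taken modulo $t+1$:
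$$P_0=\mathcal W^{t_c},\quad\rho_0=\sqrt\sigma;\qquad P_j(x)=\rho^{-(j+1)/2}\,\mathcal T[\rho^{(j-1)/2}x],\quad\rho_j=\sqrt\rho\quad(1\le j\le t).$$
One iteration of (I.2) from $x$ is then the *pass* that sets $x^1=x$ and computes, for $j=1,\dots,t,0$ in this order,
$$u^j=P_j(x^j),\qquad v^j=x^j-u^j,\qquad x^{j+1}=\rho_ju^j .$$
The scaling assigns half of the contraction to the consensus stage.

A subscript $\circ$ marks the pass from $x_\circ$. This pass closes up, so
$$v_\circ=-Au_\circ,\qquad x_\circ=\rho_0u_\circ^0,\qquad\text{where }(Au)^j=u^j-\rho_{j-1}u^{j-1}.\tag{II.1}$$
Let $\gamma_j=(1-\rho_j^2)^{1/2}$ and $\Gamma=\operatorname{diag}(\gamma_j)$. Thus $\gamma_0=\sqrt\delta$, and $\gamma_j=\kappa^{-1/2}$ for $j\ge1$. Every $u$ satisfies
$$\|u-Au\|^2=\sum_j\rho_j^2\|u^j\|^2,\quad\text{that is,}\quad 2\langle Au,u\rangle=\|Au\|^2+\|\Gamma u\|^2.\tag{II.2}$$
Hence $C=(\Gamma-A)(\Gamma+A)^{-1}$ exists. These matrices act only on the stage index, so applying them needs no communication.

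Stage $j$ stores two vectors $u^j,b^j$. Given an input $a$, the operation $\mathrm{Step}_j(a)$ evaluates $P_j$ once:
$$w=P_j\big((1-\gamma_j)u^j+a\big)-(1-\gamma_j)u^j,\qquad u^j\leftarrow(1-\gamma_j)u^j+w,\qquad b^j\leftarrow2w-a .$$

**Algorithm 1** (for $t\le\sqrt\kappa$). Run one pass from $x_0$, and set $b=\Gamma u-v$ and $J=\lceil\sqrt t\rceil$. For $k=1,2,\dots$:

1. Repeat $J$ times the following *inner step*: compute $a=Cb$, then apply $\mathrm{Step}_j(a^j)$ for $j=1,\dots,t$.
2. Let $\bar a$ be the mean of the $J$ values of $a^0$. Apply $\mathrm{Step}_0(\bar a)$ and output $x_k=\rho_0(\bar a+b^0)/(2\gamma_0)$.

**Algorithm 2** (for $t>\sqrt\kappa$). Set $y=\mathcal T^t[x_0]$, $u^0=P_0(y)$, $b^0=\gamma_0u^0-(y-u^0)$ and $J=\lceil\delta^{-1/2}\rceil$. Proceed as in Algorithm 1, with the inner step
$$\hat x=\frac{y+b^0}{1+\gamma_0},\qquad a^0=2\gamma_0\hat x-b^0,\qquad y\leftarrow\mathcal T^t[\hat x]$$
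and the output $x_k=(\bar a+b^0)/(2\gamma_0)$.

The third method uses random numbers shared by the agents. Noting that $\|A\|\le2$, let
$$M=A(I-A/4)^{-1},\qquad H=(M+M^T)/2,$$
$$m=t+1,\qquad\gamma=(2/\delta+4m)^{-1/2},\qquad\omega=m/\gamma,\qquad\theta=\frac{4\omega}{4\omega+1}.$$

**Algorithm 3** (randomized). Run one pass from $x_0$ and store its inputs $x^j$. Set $v_0=v$, $z_0=(I-A/4)u$ and $d_0=0$. For $k=0,1,\dots$:

1. Solve $8\omega H(z_{k+1}-z_k)+Mz_{k+1}+v_k+\theta m\,d_k=0$ for $z_{k+1}$.
2. Draw $j$ uniformly from $\{0,\dots,t\}$ and set $x^j\leftarrow(1-\gamma)x^j+\gamma(z_{k+1}^j+\frac34v_k^j)$.
3. Obtain $v_{k+1}$ from $v_k$ by replacing block $j$ with $x^j-P_j(x^j)$. Set $d_{k+1}=v_{k+1}-v_k$.
4. Output $x_{k+1}=\rho_0\big((I-A/4)^{-1}z_{k+1}\big)^0$.

## III. Convergence Analysis

**Assumption III.1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. Moreover, $\kappa\ge2$, $\alpha=1/L$ and $1\le t\le\kappa$.

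**Assumption III.2.** The matrix $\mathbf W^{t_c}$ is positive semidefinite.

The second assumption holds for every even $t_c$, for lazy weights and for exact averaging. The upper bounds cover a smaller steplength by taking $L=1/\alpha$. Assumption III.1 gives
$$\sigma\ge\tfrac14,\qquad \frac t{2\kappa}\le\delta\le\frac t\kappa .$$

Each stage has the form $P_j=I-\nabla F_j$, where $F_j$ is convex with a $1$-Lipschitz gradient. For $j=0$ this follows from Assumption III.2. For $j\ge1$, $F_j$ is a rescaling of $F=(f-\frac\mu2\|\cdot\|^2)/(L-\mu)$, because $\mathcal T=\rho(I-\nabla F)$.

By Moreau's theorem [23], such functions are exactly the Moreau envelopes of proper closed convex functions $\Phi_j$, and then $P_j=\operatorname{prox}_{\Phi_j}$. In particular, $P_j$ is nonexpansive and $x-P_j(x)\in\partial\Phi_j(P_j(x))$.

A tilde denotes deviation from the value marked $\circ$. We set $a_\circ=\Gamma u_\circ+v_\circ$ and $b_\circ=\Gamma u_\circ-v_\circ$, so that $a_\circ=Cb_\circ$ by (II.1). Algorithm 2 is unscaled. Its reference values are $y_\circ=\mathcal T^t[x_\circ]$, $\hat x_\circ=u^0_\circ=x_\circ$ and $v^0_\circ=y_\circ-x_\circ$, with $a_\circ^0,b_\circ^0$ given by the same formulas. Finally, let $D=\|x_0-x_\circ\|$ and
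$$B_j(u)=\Phi_j(u)-\Phi_j(u_\circ^j)-\langle v_\circ^j,u-u_\circ^j\rangle\ge0,\qquad E_j=\frac{\|\tilde b^j\|^2+4B_j(u^j)}{\gamma_j}.$$

**Lemma III.3. (One stage)** *The value $E_j^+$ of $E_j$ after $\mathrm{Step}_j(a)$ satisfies*
$$\gamma_jE_j^+\le\|a-a^j_\circ\|^2+4(1-\gamma_j)B_j(u^j),$$
*where $u^j$ is the value before the step.*

*Proof.* Drop the index $j$, let $u^+$ be the new value of $u$, and put $v=a-w$. Then $v\in\partial\Phi(u^+)$, so $\tilde v\in\partial B(u^+)$. Also
$$\tilde w:=w-\gamma u_\circ=u^+-[(1-\gamma)u+\gamma u_\circ].$$
We have $\tilde a=\tilde w+\tilde v$ and $\tilde b^+=\tilde w-\tilde v$. Since $B$ is convex and vanishes at $u_\circ$,
$$\|\tilde a\|^2-\|\tilde b^+\|^2=4\langle\tilde v,\tilde w\rangle\ge4B(u^+)-4(1-\gamma)B(u).\qquad\blacksquare$$

Thus a single evaluation of $P_j$ is nonexpansive from $a$ to $b$, up to a stored quantity that decays. This is the property for which a splitting method would otherwise compute a full resolvent.

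For Algorithm 1 let $G=\sum_{j\ge1}E_j$ and $\vartheta=\kappa^{-1/2}$. For Algorithm 2 let $G=2\|\tilde y\|^2/\sigma$ and $\vartheta=\delta$. In both cases $J\vartheta\ge\gamma_0$.

**Lemma III.4. (One inner step)** *The value $G^+$ of $G$ after an inner step satisfies*
$$G^++\frac{1+\gamma_0}{\gamma_0}\|\tilde a^0\|^2\le(1-\vartheta)G+\frac{1-\gamma_0}{\gamma_0}\|\tilde b^0\|^2 .$$

*Proof.* For all vectors $u,v$, expanding the squares gives
$$\frac{1+\gamma_j}{\gamma_j}\|\gamma_ju+v\|^2-\frac{1-\gamma_j}{\gamma_j}\|\gamma_ju-v\|^2=2\|u+v\|^2-2\rho_j^2\|u\|^2.\tag{III.1}$$

For Algorithm 1, put $\hat u=(\Gamma+A)^{-1}\tilde b$ and $\hat v=-A\hat u$. Then $\tilde a=\Gamma\hat u+\hat v$ and $\tilde b=\Gamma\hat u-\hat v$. Sum (III.1) over the stages. By (II.2) the right-hand sides add up to zero, so
$$\sum_{j=0}^t\frac{1+\gamma_j}{\gamma_j}\|\tilde a^j\|^2=\sum_{j=0}^t\frac{1-\gamma_j}{\gamma_j}\|\tilde b^j\|^2 .$$
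Applying Lemma III.3 for $j=1,\dots,t$ gives the claim.

For Algorithm 2, we have $a^0=\gamma_0\hat x+(y-\hat x)$ and $b^0=\gamma_0\hat x-(y-\hat x)$. By (III.1),
$$\frac{1+\gamma_0}{\gamma_0}\|\tilde a^0\|^2-\frac{1-\gamma_0}{\gamma_0}\|\tilde b^0\|^2=2\|\tilde y\|^2-2\sigma\|\hat x-x_\circ\|^2\le\sigma G-G^+,$$
because $\mathcal T^t$ contracts by $\sigma$. $\blacksquare$

**Theorem III.5. (Accelerated R-Linear convergence)** *Under Assumptions III.1 and III.2, Algorithms 1 and 2 satisfy*
$$\|x_k-x_\circ\|^2\le7\kappa\,(1+\sqrt\delta)^{-k}D^2 .$$

*Proof.* Let $q=1/(1+\gamma_0)$, and let $\mathcal L_k$ be the value of $G+JE_0$ after iteration $k$. Since $(1-\vartheta)^J\le e^{-\gamma_0}\le q$, Lemma III.4 also holds with $q^{1/J}$ in place of $1-\vartheta$.

Unroll that inequality over the $J$ inner steps, during which $b^0$ is constant. Each $\|\tilde a^0\|^2$ receives a coefficient of at least $q(1+\gamma_0)/\gamma_0=1/\gamma_0$. Jensen's inequality then gives
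$$G_{\rm new}+\frac J{\gamma_0}\|\bar a-a_\circ^0\|^2\le qG_{\rm old}+J\,\frac{1-\gamma_0}{\gamma_0}\|\tilde b^0\|^2.\tag{III.2}$$
Lemma III.3 for stage $0$, together with $1-\gamma_0\le q$, yields $\mathcal L_k\le q\mathcal L_{k-1}$.

By (III.2) and the definition of $\mathcal L_k$, both $\|\bar a-a^0_\circ\|^2$ and the new $\|\tilde b^0\|^2$ are at most $\gamma_0q^k\mathcal L_0/J$. Therefore
$$\|x_k-x_\circ\|^2\le q^k\mathcal L_0/(J\gamma_0).$$

It remains to bound $\mathcal L_0$. During initialization, the input of every stage is within $D$ of its reference value. Also $0\le B_j\le\langle\tilde u^j,\tilde v^j\rangle$, and so $\gamma_jE_j\le2\|\tilde u^j+\tilde v^j\|^2\le2D^2$. Hence $E_0/\gamma_0\le2D^2/\delta\le4\kappa D^2$.

In Algorithm 1, $G\le2t\sqrt\kappa D^2$ and $J\gamma_0\ge t/\sqrt{2\kappa}$. In Algorithm 2, $G\le2D^2$ and $J\gamma_0\ge1$. In either case $G/(J\gamma_0)\le3\kappa D^2$. $\blacksquare$

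Theorem III.5 improves the progress per consensus phase from order $\delta$ to order $\sqrt\delta$. Neither the spectral gap nor the heterogeneity of the functions appears in it. We next consider the randomized method.

**Theorem III.6. (Randomized convergence)** *Under Assumptions III.1 and III.2, Algorithm 3 satisfies $\mathbb E\|x_k-x_\circ\|^2\le30\kappa\,\theta^kD^2$.*

*Proof.* Write any $z$ as $(I-A/4)u$. By (II.2),
$$\|z\|_H^2:=\langle Mz,z\rangle=\tfrac14\|Au\|^2+\tfrac12\|\Gamma u\|^2.\tag{III.3}$$
So $H\succ0$ and the algorithm is well defined. The recursion $u^j=\rho_{j-1}u^{j-1}+(Au)^j$ and the Cauchy–Schwarz inequality give
$$\|z^j\|\le\|u^0\|+\sum_l\|(Au)^l\|\le\|z\|_H/\gamma .$$
As $d_k$ has at most one nonzero block,
$$m|\langle d_k,z\rangle|\le\omega\|d_k\|\,\|z\|_H.\tag{III.4}$$

Let $z_\circ=u_\circ+\frac14v_\circ$, so that $Mz_\circ+v_\circ=0$ and $x^j_\circ=z^j_\circ+\frac34v^j_\circ$. After $k$ steps, let
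$$\Delta_k^j=F_j(x^j)-F_j(x_\circ^j)-\langle v_\circ^j,\tilde x^j\rangle,\qquad\Delta_k=\sum_j\Delta^j_k,$$
$$\mathcal L_k=(4\omega+1)\|\tilde z_k\|_H^2+\omega\Delta_k+\tfrac\omega4\|d_k\|^2-m\langle d_k,\tilde z_k\rangle .$$
By (III.4), $\mathcal L_k\ge3\omega\|\tilde z_k\|_H^2$. Pairing the equation for $z_{k+1}$ with $\tilde z_{k+1}$ gives
$$(4\omega+1)\|\tilde z_{k+1}\|_H^2+4\omega\|z_{k+1}-z_k\|_H^2=4\omega\|\tilde z_k\|_H^2-\langle\tilde v_k+\theta md_k,\tilde z_{k+1}\rangle.\tag{III.5}$$

Suppose that stage $j$ is drawn and its input moves from $x$ to $x^+$. Then
$$\gamma(\tilde z^j_{k+1}+\tfrac34\tilde v^j_k)=(1-\gamma)(x^+-x)+\gamma(x^+-x^j_\circ).$$
We pair this with $\tilde v^j_{k+1}$ and use the standard inequality [12, Theorem 2.1.5]
$$F_j(y)\ge F_j(x^+)+\langle\nabla F_j(x^+),y-x^+\rangle+\tfrac12\|\nabla F_j(y)-\nabla F_j(x^+)\|^2$$
at $y=x$ and at $y=x^j_\circ$. The result is
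$$\gamma\langle\tilde v^j_{k+1},\tilde z^j_{k+1}+\tfrac34\tilde v^j_k\rangle\ge\Delta^j_{k+1}-(1-\gamma)\Delta^j_k+\tfrac{1-\gamma}2\|d_{k+1}\|^2+\tfrac\gamma2\|\tilde v^j_{k+1}\|^2.$$
Now $\gamma\le\frac12$ and $\frac12\|\tilde v_k^j\|^2\le\Delta_k^j$. The latter gives $\frac34\langle\tilde v^j_{k+1},\tilde v^j_k\rangle\le\frac12\|\tilde v^j_{k+1}\|^2+\frac34\Delta^j_k$. Hence
$$\gamma\langle\tilde v^j_k+d^j_{k+1},\tilde z^j_{k+1}\rangle\ge\Delta_{k+1}-\Delta_k+\tfrac\gamma4\Delta_k^j+\tfrac14\|d_{k+1}\|^2 .$$
Multiply by $\omega$ and average over $j$, on which $z_{k+1}$ does not depend:
$$\mathbb E_j\big[\omega\Delta_{k+1}+\tfrac\omega4\|d_{k+1}\|^2-m\langle d_{k+1},\tilde z_{k+1}\rangle\big]\le(\omega-\tfrac14)\Delta_k+\langle\tilde v_k,\tilde z_{k+1}\rangle .$$
Add (III.5). By (III.4),
$$-\theta m\langle d_k,z_{k+1}-z_k\rangle-4\omega\|z_{k+1}-z_k\|_H^2\le\tfrac{\theta\omega}4\|d_k\|^2 .$$
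Since $4\omega=\theta(4\omega+1)$ and $\omega-\frac14\le\theta\omega$, we obtain $\mathbb E_j\mathcal L_{k+1}\le\theta\mathcal L_k$.

Initially $\|\tilde z_0\|_H^2\le\langle A\tilde u,\tilde u\rangle\le2mD^2$ and $\Delta_0\le mD^2/2$, so $\mathcal L_0\le11\omega mD^2$. By (III.3), $\|x_k-x_\circ\|^2\le2\|\tilde z_k\|^2_H/\delta$. The bound $m/\delta\le4\kappa$ finishes the proof. $\blacksquare$

Let $\tau_c$ count consensus phases, and let $\tau_g$ count gradient evaluations per agent.

**Corollary III.7. (Work complexity)** *Algorithms 1 and 2, each in its range of $t$, reach $\|x_k-x_\circ\|\le\epsilon D$ with*
$$\tau_c=O\big(\sqrt{\kappa/t}\,\log\tfrac\kappa\epsilon\big),\qquad\tau_g=O\big(\min\{t\sqrt\kappa,\kappa\}\log\tfrac\kappa\epsilon\big).$$
*For $t\le\sqrt\kappa$, Algorithm 3 reaches this accuracy in root mean square with the same bound on $\mathbb E\tau_c$ and with $\tau_g=O(\sqrt{t\kappa}\,\log\frac\kappa\epsilon)$.*

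*Proof.* An iteration of Algorithm 1 or 2 uses one phase and $tJ$ gradients, and $O(\delta^{-1/2}\log\frac\kappa\epsilon)$ iterations suffice. Algorithm 3 needs $O(\omega\log\frac\kappa\epsilon)$ steps. Each is a phase with probability $1/m$, and is one gradient evaluation otherwise. For $t\le\sqrt\kappa$ we have $\gamma^{-2}\le12\kappa/t$. $\blacksquare$

## IV. Lower Bounds

Throughout this section Assumption III.1 holds and $x_0=0$. A method learns about $f_i$ through queries that return its value and gradient. Its budgets $\tau_g,\tau_c\ge1$ do not depend on $p$, which we take sufficiently large. Except in Theorem IV.5, communication is free: the agents query in parallel, and each query may depend on all earlier answers to all agents.

We build each $f_i$ as $\frac\mu2\|\cdot\|^2+(L-\mu)F_i$, with $F_i$ convex and $\nabla F_i$ $1$-Lipschitz. Here $x$ denotes the variable of a single agent. Given orthonormal vectors $e_1,\dots,e_{N+1}$, we write $x[k]=\langle x,e_k\rangle$.

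**Lemma IV.1. (Decay along a chain)** *Let $0<\nu<1$, $c>0$ and $c^2+s^2=1$. Suppose that $h_0,\dots,h_{N+1}\ge0$ satisfy $h_k\ge\nu(c^2h_{k-1}+s^2h_{k+1})$ for $1\le k\le N$. Then $h_k\ge h_0(q^k-q^{N+1})$, where $q\in(0,1)$ solves $\nu(c^2/q+s^2q)=1$.*

*Proof.* The difference of the two sides satisfies the same recursive inequality and is nonnegative at both ends. A negative minimum $d$ would give $d\ge\nu d$, which is impossible. $\blacksquare$

We now construct the hard functions for $t\ge8$. Let $Q=\lfloor t/8\rfloor\ge t/16$, $R=1/\delta$ and $0\le\varphi\le1$. A point of $\mathbb R^p$ is a pair $(x,\xi)$ of a *payload* and a scalar *clock*. The clock lets one function act differently at each of the $t$ gradient stages.

*Links.* Call the first $\lfloor t/2\rfloor$ stages the odd half and the rest the even half. Each half has at least $4Q$ stages.

Link $0$ is the constraint $x[1]=1$, placed in stage $t$. For $1\le k\le N$, link $k$ is a list of constraints indexed by $l=0,\dots,Q$. The $l$-th requires $(x[k],x[k+1])$ to lie on the line through the origin with angle $\pi/4-\varphi/2+l\varphi/Q$.

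Each agent places these constraints, in order, in $Q+1$ distinct stages of the half with the parity of $k$. If $\varphi=0$ the constraints coincide, and a single stage is used. Let $\mathcal S_{ij}$ be the affine subspace defined by the constraints in stage $j$ of agent $i$. Constraints in the same stage involve disjoint coordinates, and $\mathcal S_{ij}$ contains $0$ or $e_1$.

*Clock.* No row of $\mathbf W^{t_c}-I$ vanishes, so some $w\in\mathbb R^n$ has $(\mathbf W^{t_c}w)_i\ne w_i$ for all $i$. For agent $i$ put
$$\xi_0=(\mathbf W^{t_c}w)_i,\qquad\zeta_j=\tfrac12(\xi_{j-1}+\chi_i),\qquad\xi_j=\rho\zeta_j\qquad(1\le j\le t),$$
with $\chi_i$ chosen so that $\xi_t=w_i$. Since $\xi_t\neq\xi_0$, these sequences are strictly monotone. Scale $w$ so that, for every agent, the $\zeta_j$ are at least $3R$ apart.

*Functions.* Using the affine functions $\ell_{ij}(\zeta)=\frac12(\zeta-\chi_i)^2-\frac12(\zeta-\zeta_j)^2$, define
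$$\Phi_i(u,\zeta)=\max_{1\le j\le t}\big\{2R\operatorname{dist}(u,\mathcal S_{ij})+\ell_{ij}(\zeta)\big\}\quad\text{for }\|u\|\le R,\tag{IV.1}$$
and $\Phi_i=+\infty$ otherwise. Let $F_i$ be the Moreau envelope of $\Phi_i$. A gradient step of agent $i$ is then $\rho\operatorname{prox}_{\Phi_i}$.

Say that $\zeta$ *touches* stage $j$ if no other $\zeta_l$ lies in the closed interval between $\zeta$ and $\zeta_j$. At most two stages are touched. If $j$ is untouched, then for some $l$ and all $\|u\|\le R$,
$$\ell_{il}(\zeta)-\ell_{ij}(\zeta)\ge\tfrac92R^2>2R\operatorname{dist}(u,\mathcal S_{ij}).$$
So only touched stages attain the maximum in (IV.1).

**Lemma IV.2. (Limit point)** *All agents have the same payload $\bar x$ in $x_\circ$, and it does not depend on the placement of the links. The norm $\|x_\circ\|$ is bounded in terms of $\mathbf W,t_c,t,\kappa$ alone. For even $k$ with $2\le k\le N$,*
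$$\bar x[k+1]\ge\tfrac12(q^k-q^{N+1}),$$
*where $q$ is given by Lemma IV.1 with*
$$c=\cos(\tfrac\pi4-\tfrac\varphi2),\qquad s=\sin(\tfrac\pi4-\tfrac\varphi2),\qquad\nu=\sigma\cos^Q(\varphi/Q).$$

*Proof.* Consider first the maps $x\mapsto\rho\operatorname{proj}_{\mathcal S_{ij}}x$ for $j=1,\dots,t$. Apart from the factors $\rho$, the projections of link $k$ compose to
$$(x[k],x[k+1])\mapsto\cos^Q(\varphi/Q)\,\big(c\,x[k]+s\,x[k+1]\big)\,(s,c).$$
So the composition of the $t$ maps is the same $\sigma$-contraction for every agent and every placement. Let $\bar x$ be its fixed point. The map of each half has nonnegative coefficients, so on the orbit of $\bar x$ all coordinates are nonnegative at the end of each half.

Only the projection in stage $t$ can increase the norm, and it adds at most $1$. Hence all points and projections on the orbit have norm at most $1/(1-\sigma)=R$.

Let $x$ be the point of this orbit that enters stage $j$. Since $\operatorname{dist}(x,\mathcal S_{ij})\le2R$, the proximal map of the $j$-th term of (IV.1) sends $(x,\xi_{j-1})$ to $(\operatorname{proj}_{\mathcal S_{ij}}x,\zeta_j)$. That term minorizes $\Phi_i$ and equals it at this image. Therefore $\operatorname{prox}_{\Phi_i}$ gives the same image.

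Thus $t$ gradient steps send $(\bar x,(\mathbf W^{t_c}w)_i)$ to $(\bar x,w_i)$, and the consensus phase sends it back. This identifies $x_\circ$ and bounds its norm.

Write the pair of link $k$ at the end of its half as $h_k(s,c)$. Put $h_0=\rho/c$ and $h_{N+1}=0$. The pair enters its half with $x[k]=ch_{k-1}$ and $x[k+1]\ge sh_{k+1}$, so Lemma IV.1 applies. For even $k$ we have $\bar x[k+1]=ch_k$, and $\rho\ge\frac12$. $\blacksquare$

The rotation gives the chain a drift $c^2-s^2=\sin\varphi$ while losing only about $\varphi^2/t$ in amplitude. This is what makes the tail of $\bar x$ long. The next lemma shows that a query reveals little of the chain. A superscript $(r)$ denotes the construction with links $0,\dots,r-1$ only.

**Lemma IV.3. (Locality)** *Let $x\perp e_k$ for all $k>r$, and let $(u,\zeta)=\operatorname{prox}_{\Phi_i^{(r)}}(x,\xi)$. Then $u\in\operatorname{span}\{x,e_1,\dots,e_r\}$. If $\zeta$ touches no stage in which agent $i$ has placed link $r$, then $f_i$ and $f_i^{(r)}$ have the same value and gradient at $(x,\xi)$.*

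*Proof.* The proximal problem is invariant under reflection of the payload in that span, and its solution is unique. This proves the first claim.

Consequently $u$ satisfies every constraint of the links $k>r$. The distances from $u$ to the subspaces of the touched stages are therefore the same in both constructions, and $\Phi_i(u,\zeta)=\Phi_i^{(r)}(u,\zeta)$. As $\Phi_i\ge\Phi^{(r)}_i$ everywhere, the two proximal problems have the same solution and value. $\blacksquare$

Below, $x_{\rm out}$ is the stacked output of the method, and $c_0>0$ depends only on $\mathbf W,t_c,t,\kappa$.

**Theorem IV.4. (Gradient evaluations)** *For every $\mathbf W$, every $t_c\ge1$ and every deterministic method, there are functions for which*
$$\|x_{\rm out}-x_\circ\|\ge c_0\exp\Big(-\frac{600\,\tau_g}{\min\{t\sqrt\kappa,\kappa\}}\Big)D .$$

*Proof.* Let $t\ge8$ and $\varphi=\min\{1,t/\sqrt\kappa\}$. Fix $e_1$, and divide the run into $K=\lceil\tau_g/Q\rceil$ periods of at most $Q$ queries per agent.

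In period $r$, answer according to $f_i^{(r)}$. The resulting proximal points touch at most $2Q$ stages of each agent. At least $2Q\ge Q+1$ stages in each half therefore remain untouched. At the end of the period, place link $r$ in untouched stages. Choose $e_{r+1}$ orthogonal to $e_1,\dots,e_r$ and to the payloads of all queries so far.

Choose $e_{K+1},\dots,e_{N+1}$ orthogonal to the payloads of all queries and outputs, and place the remaining links arbitrarily. By Lemma IV.3, every answer is correct for the final functions.

Apply Lemma IV.2 with $N$ large and with the even $k\in\{K,K+1\}$. The error is at least $\frac14q^{K+1}$. The weighted AM–GM inequality gives $1/\nu=c^2/q+s^2q\ge q^{-\sin\varphi}$. Hence
$$\log\frac1q\le\frac{\varphi^2/Q+2t/\kappa}{\sin\varphi}\le\frac{2\varphi}Q+\frac{4t}{\kappa\varphi}\le\frac{36\,t}{\min\{t\sqrt\kappa,\kappa\}} .$$
Since $K+1\le16\tau_g/t+2$ and $D=\|x_\circ\|$ is bounded, the claim follows.

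For $t\le7$ the classical instance [12] suffices. Give all agents
$$F_i(x)=\tfrac18\Big((x[1]-1)^2+\sum_{k\le N}(x[k+1]-x[k])^2\Big).$$
Each block of $x_\circ$ is then the common minimizer of the $f_i$, whose norm is at most $\kappa$. Its coordinates satisfy Lemma IV.1 with $h_0=1$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

When the $r$-th queries are posed, choose $e_r$ orthogonal to all queries so far. The answers then involve only $e_1,\dots,e_r$. Choose the remaining vectors orthogonal to all queries and outputs. For large $N$ the error is at least $\frac12q^{\tau_g+1}$, and $\log(1/q)\le3/\sqrt\kappa$. $\blacksquare$

**Theorem IV.5. (Communication)** *Let $n$ be even and $\mathbf W=\frac1n\mathbf 1\mathbf 1^T$. Consider a deterministic method with any finite $\tau_g$ whose agents exchange arbitrary messages $\tau_c$ times. There are functions for which*
$$\|x_{\rm out}-x_\circ\|\ge c_0\exp\big(-4\tau_c\sqrt{t/\kappa}\big)D .$$

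*Proof.* Now let link $0$ be $x[1]=1$, and let link $k$ be $x[k]=x[k+1]$ for $1\le k\le N$. Half of the agents own the odd links and half own the even ones. Let $F_i$ be half the squared distance to the affine subspace defined by the links of agent $i$.

The common block $\bar x$ of $x_\circ$ has nonnegative coordinates and norm at most $1/\delta$. It satisfies
$$\bar x[1]\ge\rho/2,\qquad \bar x[k]=\tfrac\sigma4(\bar x[k-1]+2\bar x[k]+\bar x[k+1])\quad(2\le k\le N).$$
Lemma IV.1 gives $\bar x[k+1]\ge\frac14(q^k-q^N)$ with $q=\frac{1-\sqrt\delta}{1+\sqrt\delta}$.

Fix $e_1$. The exchanges divide the run into $\tau_c+1$ periods. In period $r$, first simulate the agents that do not own link $r$, using their links below $r$. Then choose $e_{r+1}$ orthogonal to all queries so far, and simulate the owners using their links up to $r$. At the end, choose the remaining vectors orthogonal to all queries and outputs.

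Every query satisfies all links omitted from its answer, so the answers are correct. For large $N$ the error is at least $\bar x[\tau_c+3]\ge\frac18q^{\tau_c+2}$. Finally, $\delta\le\frac34$ implies $\log(1/q)\le4\sqrt\delta$. $\blacksquare$

The construction also bounds randomized *span methods*, whose queries and outputs are linear combinations of earlier gradients. Algorithm 3 is such a method.

**Theorem IV.6. (Randomized span methods)** *For every $\mathbf W$, every $t_c\ge1$ and every randomized span method, there are functions for which, with probability at least $\frac12$,*
$$\|x_{\rm out}-x_\circ\|\ge c_0\exp\big(-96\,n\tau_g/\sqrt{t\kappa}\big)D .$$

*Proof.* Fix the $e_k$. For $t\le7$ use the classical instance above, on which each parallel query reaches at most one new coordinate.

For $t\ge8$ take $\varphi=0$. Let all agents place link $r$ in a stage $j_r$, drawn uniformly and independently from its half. In Lemma IV.2 we now have $\cosh\log(1/q)=1/\sigma$, so $\log(1/q)\le3\sqrt\delta$.

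Process the $n\tau_g$ queries one at a time, starting at level $r=1$. If the proximal point for $\Phi^{(r)}_i$ does not touch $j_r$, answer with $f^{(r)}_i$. Otherwise increase $r$ and retry the query. By Lemma IV.3 the answers are correct, and all payloads lie in $\operatorname{span}\{e_1,\dots,e_r\}$.

Condition on the random numbers of the method and on $j_1,\dots,j_{r-1}$. The first $Q$ queries that would be tried if the process stayed at level $r$ touch at most $2Q$ stages. This set does not depend on $j_r$, and is empty if the level is never reached. It misses $j_r$ with conditional probability at least $\frac12$. In that event, level $r$ cannot be left before $Q$ queries have been answered at it.

Let $K=2\lceil n\tau_g/Q\rceil+2$. With probability at least $\frac12$ the event occurs for at least half of the first $K$ levels, and then level $K$ is never left. For large $N$, Lemma IV.2 gives an error of at least $\frac14q^{K+1}$. Averaging fixes a suitable choice of the $j_r$. $\blacksquare$

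Following [1], let the cost of a method be $c_c\tau_c+c_g\tau_g$, where $c_c$ and $c_g$ are the prices of a phase and of a gradient evaluation.

**Corollary IV.7. (Optimal cost)** *As $\epsilon\to0$, the least worst-case cost of computing $x_\circ$ deterministically, over all instances satisfying Assumptions III.1 and III.2, is*
$$\Theta\Big(\big(c_c\sqrt{\kappa/t}+c_g\min\{t\sqrt\kappa,\kappa\}\big)\log\tfrac1\epsilon\Big),$$
*with absolute constants.*

*Proof.* Combine Corollary III.7 with Theorems IV.4 and IV.5. $\blacksquare$

To compare with (I.2), allow $t$ gradients and one phase per iteration. The best deterministic method then needs $\Theta(\min\{\sqrt\kappa,\kappa/t\}\log\frac1\epsilon)$ iterations. It gains the factor $\sqrt\kappa$ from momentum or the factor $t$ from multiple gradient steps, whichever is larger. In particular, for $t\ge\sqrt\kappa$ no deterministic method improves the order of the NEAR-DGD iteration count.

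For $t\le\sqrt\kappa$, Algorithm 3 needs the work of only $O(\sqrt{\kappa/t}\,\log\frac1\epsilon)$ iterations. For fixed $n$, this is optimal among randomized span methods. At $t=\sqrt\kappa$ the randomized and deterministic counts scale as $\kappa^{1/4}$ and $\kappa^{1/2}$.

## V. Final Remarks & Future Work

The limit of NEAR-DGD can be computed with fully accelerated communication, although the iteration is not a gradient map. For gradient evaluations, the gains from multiple steps and from momentum cannot be compounded deterministically, but they can be with randomization when $t\le\sqrt\kappa$.

These results concern $x_\circ$, so they leave the bias of NEAR-DGD unchanged. The instances of Theorem IV.4 are high-dimensional and, for $t\ge8$, strongly heterogeneous. As in [1], the cost ignores vector arithmetic and memory, and Algorithms 1 and 3 store $O(t)$ vectors per agent. We have not tested the methods numerically.

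We have not determined the randomized complexity for $t>\sqrt\kappa$, or the best dependence on $t_c$ when single rounds are counted instead of phases. The upper bounds also do not cover odd $t_c$ when $\mathbf W$ has a negative eigenvalue.
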